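# Exact Gamma laws for the Hill estimator without regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jordanova and Stehlík gave the exact law of the generalized Hill estimator with parameter $p$, based on the $k+1$ largest of $n$ Pareto observations. For the Hill estimator ($p=0$) it is a Gamma law. We study how far this result can be strengthened to a characterization. For every $1\le k\le n-2$ we construct a smooth distribution, depending on $k$ and $n$, whose tail is not regularly varying and under which the Hill estimator has exactly the same Gamma law. For $k=n-1\ge2$ we construct an example which is regularly varying but not Pareto. The only earlier examples known to us have $n=2$. Our examples cannot be extended to two neighbouring values of $k$, or of $n$: then only the Pareto distribution remains. In contrast with the Hill estimator, for $p<0$ and $k\ge2$ a single exact law does characterize the Pareto distribution within a smooth class containing all our examples.

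## 1. Introduction and preliminaries

Small sample inference for heavy tails rests on the law of the estimator under the Pareto model. It is therefore natural to ask how much of the model can be recovered from that law.

Let $X_1,\dots,X_n$ be i.i.d. positive random variables with c.d.f. $F$ and order statistics $X_{(1,n)}\le\dots\le X_{(n,n)}$. For $1\le k<n$ and $p\ne0$ the generalized Hill estimator [1, 8] is

$$\hat\gamma_{X,k,n,p}=\frac1p\left(1-H_{X,k,n,p}^{-1}\right),\qquad H_{X,k,n,p}=\frac1k\sum_{j=1}^k\left(\frac{X_{(n-j+1,n)}}{X_{(n-k,n)}}\right)^p .$$

Its limit as $p\to0$ is the Hill estimator [7],

$$\hat\gamma_{X,k,n,0}=\frac1k\sum_{j=1}^k\ln\frac{X_{(n-j+1,n)}}{X_{(n-k,n)}} .$$

Jordanova and Stehlík [8, Proposition 1] start from the Pareto$(\alpha,\delta)$ distribution, $1-F(x)=(\delta/x)^\alpha$ for $x\ge\delta$. Under it $H_{X,k,n,p}$ is distributed as $k^{-1}\sum_{j\le k}U_j^{-p/\alpha}$, with independent uniform $U_j$. For $p=-\alpha$ this is a rescaled Irwin–Hall law. The Hill estimator is Gamma$(k,k\alpha)$. For $p\le0$ they recover the same laws as limits, when $n\to\infty$, under regular variation alone.

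We fix $\alpha>0$ and call $F$ **$(k,n,p)$-exact** if $\hat\gamma_{X,k,n,p}$ has the same law under $F$ as under Pareto$(\alpha,\delta)$.

**Definition 1.** We write $F\in\mathcal S_\alpha$ if, for some $\delta>0$, the variable $Y=\alpha\ln(X/\delta)$ has a density $g(x)=e^{-x}h(x)$ on $[0,\infty)$, where $h\in C^\infty[0,\infty)$ is bounded and so is each of its derivatives.

The Pareto distribution corresponds to $h\equiv1$. The Hall/Weiss distributions considered in [8] also belong to $\mathcal S_\alpha$.

Our main result is that for every $k\le n-2$ some $(k,n,0)$-exact member of $\mathcal S_\alpha$ lies in no max-domain of attraction (Theorem 3.1). Thus the Gamma law does not even imply regular variation. For $k=n-1\ge2$ we obtain a regularly varying example which is not Pareto and violates the second order condition (Theorem 3.2).

Section 2 reduces exactness to a system of equations, and Section 3 solves it. Section 4 shows, for arbitrary $F$, that exactness of the Hill estimator at two neighbouring values of $k$ or $n$ forces the Pareto law. Section 5 shows that within $\mathcal S_\alpha$ one pair $(k,n)$ is enough when $p<0$ and $k\ge2$.

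Throughout, $m=n-k$ and $G$ is the c.d.f. of $Y$. A bar denotes complex conjugation. We put $S_{k,n}=k\alpha\hat\gamma_{X,k,n,0}$, so that $(k,n,0)$-exactness means that $S_{k,n}$ is Gamma$(k,1)$.

### 1.1. Earlier characterizations and Rossberg's example

On the logarithmic scale our question concerns the exponential distribution. Many characterizations of it compare a spacing with another statistic from the same unknown distribution; see [10, 11, 12] and the monograph [4]. Gather [5] is a further reference on characterizations by order statistics. Prescribing the law of a single statistic is a different condition. The closest earlier result is the following example of Rossberg [11], see also [4].

**Example 1.** For $\xi\ge2\sqrt2$ let $1-G(x)=e^{-x}\{1+4\xi^{-2}(1-\cos\xi x)\}$, $x\ge0$. Then

$$Ee^{-\lambda Y}=\frac1{1+\lambda}\cdot\frac{(\lambda-1)^2+\xi^2}{(\lambda+1)^2+\xi^2}.$$

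The second factor has modulus one on the imaginary axis, so $|Y_1-Y_2|$ is standard exponential. Hence $F$ is $(1,2,0)$-exact, although its tail is not regularly varying.

We take from this example the idea of a small, rapid oscillation. Its verification is special to $n=2$, where only the modulus of the characteristic function matters. We know of no earlier example with $n\ge3$.

The case $k=n-1$ asks whether a Gamma law for $\sum_j(Y_j-Y_{(1,n)})$ forces exponentiality. This is the exponential counterpart of the question of Kagan, Linnik and Rao [9, p. 466] on the chi-square law of the sample variance, reviewed in [2]. There Ruben [13] showed that two sample sizes suffice, and our Theorem 4.1 is a statement of the same kind.

### 1.2. Principal parts and regular zeros

By a *disc* we mean a closed disc $\Delta\subset\{\operatorname{Re}\nu<0\}$ with real centre. The Sobolev space $\mathcal W(\Delta)=H^1(\partial\Delta)$ is, up to an equivalent norm, a Banach algebra of continuous functions.

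The Laurent expansion splits $f\in\mathcal W(\Delta)$ into a part analytic inside $\Delta$ and a *principal part* $\Pi f$, which is analytic outside $\Delta$ and vanishes at infinity. Both parts are continuous up to $\partial\Delta$. The projection $\Pi$ is bounded, and its range $\mathcal A(\Delta)$ is a closed subalgebra.

For $\varphi\in\mathcal A(\Delta)$, $x\ge0$ and $\nu\notin\Delta$ put

$$v(x)=\frac1{2\pi i}\oint_{\partial\Delta}e^{zx}\varphi(z)\,dz,\qquad V(x,\nu)=\frac1{2\pi i}\oint_{\partial\Delta}\frac{e^{zx}\varphi(z)}{\nu-z}\,dz .$$

Then $V(x,\cdot)=\Pi[e^{\nu x}\varphi]$ and $V(0,\cdot)=\varphi$. For $\operatorname{Re}\nu\ge0$ we have $V(x,\nu)=\int_0^\infty e^{-\nu s}v(x+s)\,ds$.

If $\Delta\subset\{\operatorname{Re}\nu<-d\}$, then $v$, $V$ and each of their $x$-derivatives are $O(\|\varphi\|e^{-dx})$, where $V$ is measured in $\mathcal W(\Delta)$. Moreover,

$$V(x,\nu)=v(x)/\nu+O\left(\|\varphi\|e^{-dx}|\nu|^{-2}\right),\qquad \nu\to\infty. \tag{1.1}$$

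Our equations contain complex conjugates, so we regard all Banach spaces as real. A zero of a map is called *regular* if the derivative there is surjective.

**Lemma 1.** Let $\Phi_\xi$ and $\Phi$ be continuous polynomial maps of bounded degree between two Banach spaces. Suppose that $\Phi_\xi\to\Phi$ uniformly on bounded sets as $\xi\to\infty$, and that $z_*$ is a regular zero of $\Phi$. Then for large $\xi$ there are regular zeros $z_\xi$ of $\Phi_\xi$ with $z_\xi\to z_*$.

**Proof:** Let $A=D\Phi(z_*)$. Graves' theorem [6] gives constants $c_1,c_2>0$, depending only on $A$, with the following property. If $\Psi-A$ is $c_1$-Lipschitz on a ball about $z_*$ of radius larger than $c_2\|\Psi(z_*)\|$, then $\Psi$ has a zero within distance $c_2\|\Psi(z_*)\|$ of $z_*$.

For polynomials of bounded degree, uniform convergence on bounded sets implies the same convergence of the derivatives, as one sees by restricting to lines. So the theorem applies to $\Psi=\Phi_\xi$ on a small fixed ball. The resulting zero is regular because the surjective operators form an open set. $\square$

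## 2. The exact distribution of the Hill estimator for oscillating tails

We add waves of high frequency $\xi$ to the exponential density. A wave of amplitude $\varepsilon$ has a linear effect of order only $\varepsilon\xi^{-m}$, because it is averaged over the random threshold. Its quadratic effect has order $\varepsilon^2$. The two can cancel when $\varepsilon$ is of order $\xi^{-m}$.

### 2.1. Reduction to principal parts

Let $L$ be a finite set of positive integers. For $l\in L$ take a disc $\Delta_l$ and $\varphi_l\in\mathcal A(\Delta_l)$, with associated functions $v_l,V_l$. Put $v_{-l}=\bar v_l$ and $V_{-l}(x,\nu)=\overline{V_l(x,\bar\nu)}$, and put $v_q=V_q=0$ if $|q|\notin L$. For nonzero integers $q$ let

$$\varepsilon_q=-\frac{(m-1)!}{(iq\xi)^m},$$

so that $\varepsilon_{-q}=\bar\varepsilon_q$. We consider the real function

$$g(x)=ce^{-x}+\sum_q\varepsilon_qe^{iq\xi x}v_q(x),\qquad c=1-\sum_q\varepsilon_qV_q(0,-iq\xi), \tag{2.1}$$

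whose integral over $[0,\infty)$ is one. By (1.1), $c=1+O(\xi^{-m-1})$. With $G(x)=\int_0^xg$ we also have

$$1-G(x)=ce^{-x}+\sum_q\varepsilon_qe^{iq\xi x}V_q(x,-iq\xi)=e^{-x}+O(\xi^{-m-1}). \tag{2.2}$$

Whether or not $g\ge0$, define

$$R(x,\lambda)=ce^{-x}+(1+\lambda)\sum_q\varepsilon_qe^{iq\xi x}V_q(x,\lambda-iq\xi),$$

$$M(\lambda)=C\int_0^\infty R(x,\lambda)^kG(x)^{m-1}g(x)\,dx,\qquad C=\frac{n!}{k!\,(m-1)!}.$$

We take $\xi$ so large that the sets $\pm il\xi+\Delta_l$, $l\in L$, are pairwise disjoint. Then $M_l(\nu)=M(il\xi+\nu)$ belongs to $\mathcal W(\Delta_l)$. It is a continuous polynomial of degree at most $n$ in $(\varphi_q)_{q\in L}$.

**Proposition 1.** Suppose that $g\ge0$ and $\Pi M_l=0$ for all $l\in L$. If $Y$ has density $g$, then $S_{k,n}$ is Gamma$(k,1)$.

**Proof:** The density of $Y_{(n-k,n)}$ is $CG^{m-1}(1-G)^kg$. Given $Y_{(n-k,n)}=x$, the variable $S_{k,n}$ is a sum of $k$ independent excesses with density $g(x+s)/(1-G(x))$. For $\operatorname{Re}\lambda\ge0$ we have $R(x,\lambda)=(1+\lambda)\int_0^\infty e^{-\lambda s}g(x+s)\,ds$, and therefore

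$$M(\lambda)=(1+\lambda)^kEe^{-\lambda S_{k,n}}.$$

The function $M$ is analytic outside the sets $\pm il\xi+\Delta_l$ and continuous up to their boundaries. By (1.1) it is bounded at infinity. Since $\Pi M_l=0$, Morera's theorem continues it analytically to $il\xi+\Delta_l$. The symmetry $M(\bar\lambda)=\overline{M(\lambda)}$ continues it to $-il\xi+\Delta_l$. By Liouville's theorem, $M\equiv M(0)=1$. $\square$

### 2.2. The high frequency limit

Put $w(x)=(1-e^{-x})^{m-1}$ and $t_l(\nu)=\varepsilon_l(1+il\xi+\nu)$. Write

$$R(x,il\xi+\nu)=t_l(\nu)e^{il\xi x}V_l(x,\nu)+R_l(x,\nu).$$

Then $R_l$ is analytic in $\nu$ on a neighbourhood of $\Delta_l$, and

$$M_l=C\sum_{j=0}^k\binom kj t_l^jJ_{l,j},\qquad J_{l,j}=\int_0^\infty e^{ijl\xi x}V_l^jR_l^{k-j}G^{m-1}g\,dx. \tag{2.3}$$

In particular $\Pi J_{l,0}=0$.

**Proposition 2.** For $1\le j\le k$ and $\xi\to\infty$,

$$J_{l,j}=-\varepsilon_{-jl}\left(K_{l,j}+O(1/\xi)\right),\qquad K_{l,j}=\varphi_l^j-\frac{k+1}{j+1}\int_0^\infty V_l^j\,\bar v_{jl}\,e^{-(k-j)x}w\,dx .$$

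The error is measured in $\mathcal W(\Delta_l)$ and is uniform for $(\varphi_q)_{q\in L}$ in bounded sets.

**Proof:** By (1.1),

$$R_l=e^{-x}+\sum_{q\ne l}\frac l{l-q}\,\varepsilon_qe^{iq\xi x}v_q+O(\xi^{-m-1}).$$

This holds uniformly in $x\ge0$ and in $\nu$ in a fixed neighbourhood of $\Delta_l$. By Cauchy's estimates it also holds in $\mathcal W(\Delta_l)$. A product of two amplitudes is $O(\xi^{-2m})=O(\xi^{-m-1})$. Hence (2.1) and (2.2) give

$$R_l^{k-j}G^{m-1}g=e^{-(k-j)x}w\Big(e^{-x}+\sum_qc_q\varepsilon_qe^{iq\xi x}v_q\Big)+O(\xi^{-m-1}),$$

where $c_l=1$ and $c_q=1+(k-j)l/(l-q)$ for $q\ne l$. We insert this in (2.3). The remainder contributes $O(\xi^{-m-1})$, because $V_l^j$ decays exponentially.

The first term gives $\int_0^\infty e^{ijl\xi x}B(x)\,dx$, with $B=V_l^je^{-(k-j+1)x}w$. The derivatives of $B$ of order less than $m-1$ vanish at $0$, and $B^{(m-1)}(0)=(m-1)!\,\varphi_l^j$. After $m+1$ integrations by parts this integral equals

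$$\frac{(m-1)!\,\varphi_l^j}{(-ijl\xi)^m}+O(\xi^{-m-1})=-\varepsilon_{-jl}\varphi_l^j+O(\xi^{-m-1}).$$

Each term with $q\ne-jl$ contributes $O(\xi^{-m-1})$, by one integration by parts. The term with $q=-jl$ does not oscillate, and $c_{-jl}=(k+1)/(j+1)$. $\square$

## 3. The Gamma law outside the Pareto family

### 3.1. The case $k\le n-2$

An undamped wave of frequency $\xi$ destroys regular variation, but it produces a pole of order up to $k$ in $M$. We remove this pole with damped waves of frequencies $2\xi,\dots,k\xi$. The next lemma supplies them.

For $\varphi\in\mathcal A(\Delta)$ and $\operatorname{Re}\nu\le0$ put

$$\sigma_\varphi(\nu)=1-\frac{k+1}2\int_0^\infty e^{\nu x}\,\bar v(x)\,e^{-(k-1)x}w(x)\,dx,\qquad \Phi(\varphi)=\Pi[\sigma_\varphi\varphi].$$

Since $V(x,\cdot)=\Pi[e^{\nu x}\varphi]$, we have $K_{l,1}=\Phi(\varphi_l)$.

**Lemma 2.** Let $m\ge2$ and $\tau>0$. There is a disc $\Delta\subset\{\operatorname{Re}\nu<-1\}$ such that the map

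$$\varphi\mapsto\left(\Phi(\varphi),\ \sigma_\varphi(-1)+\tau\right)$$

from $\mathcal A(\Delta)$ to $\mathcal A(\Delta)\times\mathbb C$ has a regular zero.

**Proof:** *Step 1: rational zeros of $\Phi$.* Let

$$I(z)=\int_0^\infty e^{-(z+k-1)x}w\,dx=\frac{(m-1)!}{\prod_{j=k-1}^{n-2}(z+j)} .$$

Take $\varphi=\sum_{s=1}^rb_s/(\nu+\beta_s)$, with distinct $\beta_s$ and $\operatorname{Re}\beta_s>1$. Put $y_s=\frac{k+1}2\bar b_sI(2\operatorname{Re}\beta_s)$. Then

$$\sigma_\varphi(\nu)=1-\sum_sy_s\frac{I(\bar\beta_s-\nu)}{I(2\operatorname{Re}\beta_s)}.$$

On any disc containing the poles in its interior, $\Phi(\varphi)=0$ provided that $\sigma_\varphi$ vanishes at each $-\beta_t$. This is the linear system

$$\sum_{s=1}^r\frac{I(\beta_t+\bar\beta_s)}{I(2\operatorname{Re}\beta_s)}\,y_s=1,\qquad t=1,\dots,r. \tag{3.1}$$

*Step 2: the value at $-1$.* Define

$$\Theta(\beta)=\frac{I(1+\bar\beta)}{I(2\operatorname{Re}\beta)}=\prod_{j=k-1}^{n-2}\frac{2\operatorname{Re}\beta+j}{1+\bar\beta+j}.$$

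On $(1,\infty)$ it increases from $1$ to $2^m$ with positive derivative. Its derivative in the imaginary direction is there purely imaginary and nonzero. So its real Jacobian is invertible on $(1,\infty)$.

Since $m\ge2$, we can choose an odd $r$ with $(2^m-1)^r>\tau$. We then choose $\beta_*>1$ with

$$(2^m-1)^{r-1}\left(1-\Theta(\beta_*)\right)=-\tau .$$

Let $\beta_1=\beta$ range over a small complex neighbourhood of $\beta_*$, and let $\beta_s=N^{s-1}$ for $s\ge2$. As $N\to\infty$, the coefficient in (3.1) tends to $0$ for $s<t$, equals $1$ for $s=t$, and tends to $2^m$ for $s>t$. The convergence is in $C^1$ with respect to $\beta$.

Hence (3.1) is uniquely solvable for large $N$. The limiting system is $y_t+2^m\sum_{s>t}y_s=1$, so

$$y_t\to(1-2^m)^{r-t},\qquad \sigma_\varphi(-1)\to(2^m-1)^{r-1}\left(1-\Theta(\beta)\right),$$

again in $C^1$. Fix $N$ large. By the inverse function theorem there is a $\beta$ near $\beta_*$ at which $\sigma_\varphi(-1)=-\tau$, all $b_s$ are nonzero, and $\beta\mapsto\sigma_\varphi(-1)$ has invertible Jacobian.

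Choose $\Delta\subset\{\operatorname{Re}\nu<-1\}$ containing all $-\beta_s$ in its interior, and such that the rational function $\sigma=\sigma_\varphi$ has no zero on $\partial\Delta$.

*Step 3: regularity.* We have

$$D\Phi(\varphi)\psi=\Pi[\sigma\psi]+\sum_{t=1}^r\frac{b_t\left(\sigma_\psi(-\beta_t)-1\right)}{\nu+\beta_t}.$$

The first operator is onto $\mathcal A(\Delta)$, since it maps $\Pi[f/\sigma]$ to $f$. The second takes values in the complex span $\mathcal K$ of the functions $1/(\nu+\beta_t)$.

On $\mathcal K$ the first operator vanishes. The second is a bijection of $\mathcal K$, because the $b_t$ are nonzero and the matrix in (3.1) is invertible. Thus $D\Phi(\varphi)$ is onto.

Finally, the solutions of (3.1) form a smooth family of zeros of $\Phi$, indexed by $\beta$. Its tangent vectors lie in $\ker D\Phi(\varphi)$. By Step 2 the derivative of $\sigma_\varphi(-1)$ maps them onto $\mathbb C$. So the joint derivative is onto. $\square$

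**Theorem 3.1.** Let $1\le k\le n-2$, $\alpha>0$ and $\eta>0$. There is $F\in\mathcal S_\alpha$, with $\sup|h-1|<\eta$, such that

1. $\hat\gamma_{X,k,n,0}$ is exactly Gamma$(k,k\alpha)$ distributed;
2. $1-F$ is not regularly varying, and $F$ belongs to no max-domain of attraction.

**Proof:** 1. Take $L=\{1,\dots,k\}$, $\Delta_1=\{|\nu+1|\le1/2\}$ and $\varphi_1=a/(\nu+1)$ with $a\in\mathbb C$. For $2\le l\le k$ take $\Delta_l$ from Lemma 2 with $\tau=(l-1)/2$. The unknowns are $a,\varphi_2,\dots,\varphi_k$.

Since $m\ge2$, we have $t_l=il\xi\varepsilon_l(1+O(1/\xi))=O(1/\xi)$. So (2.3) and Proposition 2 give

$$\frac{\Pi M_l}{-Ck\,il\xi\varepsilon_l\,\varepsilon_{-l}}=\Phi(\varphi_l)+O(1/\xi),\qquad 2\le l\le k. \tag{3.2}$$

For $l=1$ we have $V_1=ae^{-x}/(\nu+1)$. Thus $J_{1,j}$ equals $(\nu+1)^{-j}$ times a function analytic on $\Delta_1$. Consequently

$$\Pi M_1=\sum_{j=1}^k\mu_j(\nu+1)^{-j},$$

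and only the terms of (2.3) with index at least $j$ contribute to $\mu_j$. Those with index larger than $j$ carry an additional factor $t_1=O(1/\xi)$. From the definitions,

$$K_{1,j}=\frac{2a^j}{(j+1)(\nu+1)^j}\Big(\sigma_{\varphi_j}(-1)+\frac{j-1}2\Big).$$

Therefore

$$\frac{\mu_j}{-C\binom kj(i\xi\varepsilon_1)^j\varepsilon_{-j}}=\frac{2a^j}{j+1}\Big(\sigma_{\varphi_j}(-1)+\frac{j-1}2\Big)+O(1/\xi),\qquad 1\le j\le k. \tag{3.3}$$

The left sides of (3.2) and (3.3) together form a polynomial map of degree at most $n$, which converges uniformly on bounded sets. We show that the limit has a regular zero.

For $j=1$ the limit in (3.3) is $a(1-\bar a/a_*)$, where $a_*=2/((k+1)I(2))$. Its derivative at $a_*$ is the bijection $z\mapsto-\bar z$. Take $a=a_*$, and for $j\ge2$ let $\varphi_j$ be the zero given by Lemma 2.

At this point all the brackets in (3.3) vanish. So the derivative of the limit map is block diagonal, with one block for $a$ and one for each $\varphi_j$, $j\ge2$. Every block is onto.

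By Lemma 1, for all large $\xi$ the equations $\Pi M_l=0$, $l\in L$, have a solution, and these solutions converge to the point just chosen. In particular $a\ne0$.

We have $e^xv_1(x)=a$. For $l\ge2$ the function $e^xv_l(x)$ and its derivatives decay exponentially. Hence $h=e^xg$ has bounded derivatives and $\sup|h-1|=O(\xi^{-m})$. For large $\xi$, $g$ is a positive density and $\sup|h-1|<\eta$. Proposition 1 now applies to $X=e^{Y/\alpha}$.

2. By (2.2), as $x\to\infty$,

$$x^\alpha(1-F(x))=c+A\cos(\alpha\xi\ln x+\vartheta)+o(1),\qquad A=\frac{2|\varepsilon_1a|}{|1-i\xi|},$$

for some real $\vartheta$. For large $\xi$ we have $0<A<c$. With $x_0=e^{\pi/(\alpha\xi)}$, the ratio $(1-F(tx_0))/(1-F(t))$ has no limit as $t\to\infty$. This excludes regular variation, and with it the Fréchet domain. The infinite right endpoint excludes the Weibull domain, and $EX^\alpha=\infty$ excludes the Gumbel domain. $\square$

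*Note:* Under this $F$, the Hill estimates with the given $k$, computed from disjoint blocks of size $n$, have the same joint law as under the Pareto model. No test based on them can distinguish the two distributions, however many blocks are available.

### 3.2. The case $k=n-1$

Now $m=1$ and $w\equiv1$. In view of Example 1 we assume $k\ge2$. Take $L=\{1\}$ and write $\varphi=\varphi_1$.

Here $t_1=-1+O(1/\xi)$ is no longer small, so all powers in (2.3) survive. Since $-\varepsilon_{-j}=i/(j\xi)$, Proposition 2 gives

$$\frac{i\xi}C\,\Pi M_1=\Psi_{k-1}(\varphi)+O(1/\xi),\qquad \Psi_\theta(\varphi)=P(\varphi)-\kappa\int_0^\infty V\bar v\,e^{-\theta x}dx, \tag{3.4}$$

where $\kappa=k(k+1)/2$ and

$$P(y)=\sum_{j=1}^k(-1)^{j-1}\binom kj\frac{y^j}j=\sum_{j=1}^k\frac{1-(1-y)^j}j .$$

The two sums agree because both vanish at $0$ and satisfy $yP'(y)=1-(1-y)^k$. We solve the equation $\Psi_0=0$ by conformal mapping.

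**Lemma 3.** For a suitable disc $\Delta$, the map $\Psi_0:\mathcal A(\Delta)\to\mathcal A(\Delta)$ has a nonzero regular zero.

**Proof:** *Step 1: a boundary problem.* For purely imaginary $\nu$,

$$2\operatorname{Re}\int_0^\infty V\bar v\,dx=2\operatorname{Re}\iint_{0<x<x'}e^{-\nu(x'-x)}v(x')\bar v(x)\,dx\,dx'=|\varphi(\nu)|^2 .$$

So on the imaginary axis

$$\operatorname{Re}\Psi_0(\varphi)=u(\varphi),\qquad u(y)=\operatorname{Re}P(y)-\frac\kappa2|y|^2. \tag{3.5}$$

An element of $\mathcal A(\Delta)$ is determined by its real part on this axis. It is therefore enough that $\varphi$ maps the axis into $\{u=0\}$.

*Step 2: the curve $u=0$.* Write $z=1-y$. If $|z|=1$, then

$$\operatorname{Re}(1-z^j)=\tfrac12|1-z^j|^2\le\tfrac12 j^2|y|^2,$$

with strict inequality when $j=2$ and $y\ne0$. Hence $u<0$ on the circle $|1-y|=1$, except at $0$.

On the same circle, the triangle and Cauchy–Schwarz inequalities give

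$$\frac{|1-z^k|^2}k\le\frac{|1-z^j|^2}j+\frac{|1-z^{k-j}|^2}{k-j},\qquad 1\le j<k .$$

Summing over $j$ and adding $2|1-z^k|^2/k$ to both sides, we get $2\operatorname{Re}P(y)\ge(1+1/k)\operatorname{Re}(1-z^k)$. Both sides are harmonic, so this also holds for $|z|<1$. There $\operatorname{Re}(1-z^k)>0$, and thus

$$2\operatorname{Re}P(y)>\operatorname{Re}\left(yP'(y)\right),\qquad |1-y|<1 .$$

Consider a chord $y=\rho e^{i\vartheta}$, where $|\vartheta|<\pi/2$ and $0<\rho<2\cos\vartheta$. Along it $u/\rho^2$ has the negative derivative $\rho^{-3}\operatorname{Re}(yP'-2P)$. It tends to $+\infty$ as $\rho\to0$ and is negative at the other end. So it has exactly one zero $\rho(\vartheta)$, and this zero is simple.

These zeros, together with $0$, form a Jordan curve. The gradient of $u$ does not vanish on it, including at $0$, where $P'(0)=k$. Hence the curve is regular and analytic. Let $\Omega$ be its interior.

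*Step 3: the zero.* Use the variable $\zeta=(\nu-1)/(\nu+1)$, which sends the right half-plane to the unit disc and $\infty$ to $1$. Let $\varphi_*(\zeta)$ map the unit disc conformally onto $\Omega$, with $\varphi_*(1)=0$. By reflection it continues across the unit circle, with nonzero derivative there.

On $|\zeta|=1$ put $Z=P'(\varphi_*)-\kappa\bar\varphi_*$. The differential of $u$ at $\varphi_*$ is $\psi\mapsto\operatorname{Re}(Z\psi)$, so $Z\ne0$. Differentiating $u(\varphi_*)=0$ along the circle shows that

$$b(\zeta)=Z(\zeta)\,\zeta\varphi_*'(\zeta)$$

is real. It is also real-analytic and has no zeros.

Choose $\rho_0>1$ so close to $1$ that $\varphi_*$ is analytic near $|\zeta|\le\rho_0$, and $b$ has a zero-free analytic continuation near $1/\rho_0\le|\zeta|\le\rho_0$. In the $\nu$-plane, $\Delta=\{|\zeta|\ge\rho_0\}$ is a disc in the sense of Section 1.2. We have $\varphi_*\in\mathcal A(\Delta)$, and $\Psi_0(\varphi_*)=0$ by (3.5).

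*Step 4: regularity.* Let $f\in\mathcal A(\Delta)$. By (3.5) we need $\psi\in\mathcal A(\Delta)$ with $\operatorname{Re}(Z\psi)=\operatorname{Re}f$ on $|\zeta|=1$.

Schwarz's formula gives $\chi$, analytic in the unit disc, with $\operatorname{Re}\chi=\operatorname{Re}f/b$ on the circle and $\operatorname{Im}\chi(1)=0$. Since $f$ vanishes at $\zeta=1$, we get $\chi(1)=0$. The formula

$$\chi(\zeta)=\frac{f(\zeta)+\overline{f(1/\bar\zeta)}}{b(\zeta)}-\overline{\chi(1/\bar\zeta)}$$

continues $\chi$ to $|\zeta|<\rho_0$, with boundary values in the Sobolev space $H^1$. Then $\psi=\zeta\varphi_*'\chi$ has the required properties. $\square$

Recall that the second order condition [8, Definition 1] requires

$$\frac1{A(t)}\left(\frac{1-F(tx)}{1-F(t)}-x^{-\alpha}\right)$$

to have a nonzero limit as $t\to\infty$ for each $x\ne1$, where $A$ is ultimately of constant sign.

**Theorem 3.2.** Let $n\ge3$, $\alpha>0$ and $\eta>0$. There is an $(n-1,n,0)$-exact $F\in\mathcal S_\alpha$, with $\sup|h-1|<\eta$, which is not Pareto. Its tail is regularly varying but does not satisfy the second order condition.

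**Proof:** As $\theta\to0$, $\Psi_\theta\to\Psi_0$ uniformly on bounded sets. By Lemmas 1 and 3, $\Psi_\theta$ has a nonzero regular zero for all small $\theta>0$.

The isomorphism $\varphi\mapsto\varphi(\cdot/\beta)$ from $\mathcal A(\Delta)$ to $\mathcal A(\beta\Delta)$ replaces $v(x)$ by $\beta v(\beta x)$ and $V(x,\nu)$ by $V(\beta x,\nu/\beta)$. It therefore carries $\Psi_\theta$ into $\Psi_{\beta\theta}$. Take $\beta=(k-1)/\theta$, with $\theta$ so small that $\Delta_1=\beta\Delta\subset\{\operatorname{Re}\nu<-1\}$.

Then $\Psi_{k-1}$ has a nonzero regular zero in $\mathcal A(\Delta_1)$. By (3.4) and Lemma 1, for large $\xi$ the equation $\Pi M_1=0$ has a solution $\varphi\ne0$, which stays bounded as $\xi\to\infty$. As in Theorem 3.1, $\sup|h-1|=O(1/\xi)$, $F\in\mathcal S_\alpha$, and Proposition 1 gives exactness.

Since $h(x)\to c>0$, the tail is regularly varying. Since $\varphi\ne0$, the Laplace transform of $g$ does not continue analytically to all of $i\xi+\Delta_1$. This set misses the real axis, so $F$ is not Pareto.

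Suppose that the second order condition holds. Then $d(x)=1-G(x+1)-e^{-1}(1-G(x))$ is ultimately nonzero and of constant sign. By (2.2), $d$ is a superposition of the functions $e^{zx}$ with $z\in\pm i\xi+\partial\Delta_1$. So its Laplace transform continues analytically outside $\pm i\xi+\Delta_1$, in particular along the real axis, and vanishes at infinity.

Landau's theorem [14, Chapter II, §5] says that the Laplace transform of a function ultimately of constant sign is singular at its abscissa of convergence, if this is finite. Hence the transform is entire, and so it is zero. Thus $d\equiv0$, a contradiction. $\square$

## 4. How many points of a Hill plot determine the distribution?

The usual Hill plot varies $k$, while the plots proposed in [8] fix $k$ and vary $n$. By Section 3, the law at one point never characterizes the Pareto distribution. In either plot, the mean at one neighbouring point supplies what is missing.

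**Theorem 4.1.** Let $F$ be any c.d.f. on $(0,\infty)$ and let $1\le k\le n-2$. Suppose that $F$ is $(k,n,0)$-exact and that

$$E\hat\gamma_{X,k+1,n,0}=1/\alpha\qquad\text{or}\qquad E\hat\gamma_{X,k,n-1,0}=1/\alpha .$$

Then $F$ is Pareto$(\alpha,\delta)$ for some $\delta>0$.

**Proof:** Deleting one observation at random gives

$$nES_{k,n-1}=(n-k-1)ES_{k,n}+kES_{k+1,n}.$$

Since $ES_{k,n}=k$, either assumption yields $ES_{k+1,n}=k+1$.

Write $\alpha\ln X_j=Q(E_j)$, with independent standard exponential $E_j$ and $Q$ nondecreasing on $(0,\infty)$. Let $q=Q'$, which exists almost everywhere. The variable $T=E_{(n-k,n)}$ has density

$$\omega(t)=(k+1)\binom n{k+1}e^{-(k+1)t}(1-e^{-t})^{n-k-1}=(k+1)\,\Pr\left(E_{(n-k-1,n)}\le t<T\right).$$

We also have $S_{k+1,n}-S_{k,n}=(k+1)\{Q(T)-Q(E_{(n-k-1,n)})\}$. Taking expectations,

$$Eq(T)\le\int_0^\infty\omega\,dQ=1. \tag{4.1}$$

On the other hand, conditioning on $T$ gives

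$$\frac{\lambda^k}{(1+\lambda)^k}=\lambda^kEe^{-\lambda S_{k,n}}=E\left(\int_0^\infty e^{-\lambda\{Q(T+s/\lambda)-Q(T)\}-s/\lambda}\,ds\right)^k .$$

Letting $\lambda\to\infty$ and applying Fatou's lemma twice, we obtain $E[q(T)^{-k}]\le1$. By Jensen's inequality and (4.1),

$$1\ge E[q(T)^{-k}]\ge(Eq(T))^{-k}\ge1 .$$

Equality forces $q=1$ almost everywhere. Equality in (4.1) then shows that $dQ$ has no singular part. So $Q(t)=t+\text{const}$, which is the assertion. $\square$

*Note:* The dependence of the examples in Section 3 on $k$ and $n$ is therefore unavoidable.

## 5. For which $p$ is one exact law enough?

For $p<0$ the summands of $kH_{X,k,n,p}$ lie in $(0,1]$. Its density under the Pareto model is smooth except possibly at $0,1,\dots,k$, the knots of the Irwin–Hall density. We show that three of these points carry enough information to exclude every perturbation in $\mathcal S_\alpha$.

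**Theorem 5.1.** Let $p<0$ and $2\le k<n$. If $F\in\mathcal S_\alpha$ is $(k,n,p)$-exact, then $F$ is Pareto.

**Proof:** Put $a=-\alpha/p$. We condition on the threshold as in Proposition 1 and substitute $z=e^{-s/a}$. This gives

$$Ee^{itkH_{X,k,n,p}}=\int A_x(t)^k\,\mu(dx),\qquad A_x(t)=\int_0^1e^{itz}az^{a-1}h(x-a\ln z)\,dz,$$

where $\mu(dx)=Ce^{-kx}G^{m-1}g\,dx$ is a finite measure on $[0,\infty)$. A subscript $*$ in place of $x$ will mean that $h$ is replaced by $1$. Exactness says that $\int A_x^k\,d\mu=A_*^k$.

*Step 1: separation of the knots.* Let $\chi$ be a smooth real function, equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Inserting $\chi$ and $1-\chi$ in the integral, write $A_x=B_x+e^{it}T_x$.

The $r$-th $z$-derivative of $z^{a-1}h(x-a\ln z)$ is $O(z^{a-1-r})$, uniformly in $x$. We integrate by parts, for $B_x$ after splitting the integral at $z=1/|t|$. For real $|t|\ge1$ and every $r\ge0$ we get, uniformly in $x$,

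$$B_x^{(r)}(t)=O(|t|^{-a-r}),\qquad T_x^{(r)}(t)=O(|t|^{-1-r}),\qquad T_x(t)=\frac{ah(x)}{it}+O(t^{-2}). \tag{5.1}$$

The function

$$D_j=\int T_x^jB_x^{k-j}\,d\mu-T_*^jB_*^{k-j}$$

is the Fourier transform of a compactly supported signed measure $d_j$. By (5.1), $D_j^{(r)}(t)=O(|t|^{-r})$ for every $r$. Thus $z^rd_j$ has a $C^{r-2}$ density for every $r\ge2$, and $d_j$ is smooth away from $0$.

Exactness reads $\sum_{j=0}^k\binom kjd_j(\cdot-j)=0$. Near the point $j$ all the other terms of this sum are smooth, so $d_j$ is smooth at $0$ as well. Hence every $D_j$ decays faster than any power of $|t|$.

*Step 2: a square.* For $\operatorname{Im}t\ge0$ put $u_x(t)=(-it)^aB_x(t)/\Gamma(a+1)$, with the principal branch. By (5.1) these functions are uniformly bounded on the real line. The classical expansion of Fourier integrals with an algebraic endpoint singularity [3, §2.8] gives $u_*(t)\to1$ as $t\to\pm\infty$.

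Multiplying $D_j$ by $(it/a)^j\{(-it)^a/\Gamma(a+1)\}^{k-j}$, we obtain

$$\int h(x)^ju_x(t)^{k-j}\,\mu(dx)\to1,\qquad t\to\pm\infty .$$

The cases $j=k,k-1,k-2$ yield

$$\Lambda(t):=\int\left(h(x)-u_x(t)\right)^2h(x)^{k-2}\,\mu(dx)\to0,\qquad t\to\pm\infty .$$

The integrand is complex, so we pass to the imaginary axis. The function $\Lambda$ is analytic in the upper half-plane, continuous up to the real line, of polynomial growth, and bounded on the real line. By the Phragmén–Lindelöf principle it is bounded, and so it is the Poisson integral of its boundary values. Hence $\Lambda(i\lambda)\to0$ as $\lambda\to+\infty$.

*Step 3: averaging.* Extend $h$ by zero to the negative axis, and let $W$ be Gamma$(a,1)$. For $\lambda=e^{s/a}$,

$$u_x(i\lambda)=E\left[\chi(We^{-s/a})\,h(x+s-a\ln W)\right].$$

This is real and uniformly bounded. By dominated convergence, for each fixed $x$ its average over $s\in[0,N]$ equals $N^{-1}\int_0^Nh+o(1)$ as $N\to\infty$. Choose a sequence of $N$ along which $N^{-1}\int_0^Nh\to c_0$.

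We average $\Lambda(ie^{s/a})$ over $s\in[0,N]$ and apply Jensen's inequality to the square. In the limit,

$$\int(h-c_0)^2h^{k-2}\,d\mu=0 .$$

The density of $\mu$ is positive at every $x>0$ with $h(x)>0$. So the continuous function $h$ takes no values other than $0$ and $c_0$. It is therefore constant, and the constant is $1$ because $g$ is a density. $\square$

*Note:* For $k=1$ every $\hat\gamma_{X,1,n,p}$ is a strictly increasing function of the Hill estimator. So Example 1 and Theorem 3.1 give, for each $n\ge2$, a distribution without a regularly varying tail which is $(1,n,p)$-exact for all $p$. The condition $k\ge2$ in Theorem 5.1 cannot be dropped.

## 6. Discussion and conclusions

For $p\le0$ and $1\le k<n$, the results above settle the converse of Proposition 1 of [8] within $\mathcal S_\alpha$. The law of $\hat\gamma_{X,k,n,p}$ characterizes the Pareto distribution in this class if and only if $p<0$ and $k\ge2$. This gives the negative values of $p$ favoured in [8] a finite sample property which the Hill estimator lacks.

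For the Hill estimator with $k\le n-2$, the exact Gamma law is compatible with a tail outside every max-domain of attraction. One additional mean restores the characterization, without any smoothness assumption.

Our examples are small perturbations of the Pareto density, and we have not determined how far from it an exact distribution can be. We also leave open whether the Gamma law forces regular variation when $k=n-1\ge2$, and whether Theorem 5.1 extends to $p>0$ or beyond $\mathcal S_\alpha$.
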